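# Adaptive estimation of the integral of a squared density by model selection: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laurent (2005) proved that a penalized Haar estimator of $\int_{\mathbb R}f^2$ is adaptive over bounded densities $f$ whose Haar coefficients lie in a Besov body $\mathcal B_{\alpha,2,\infty}(R)$, and efficient when $\alpha>1/4$. Her proof rests on an exponential inequality for $U$-statistics of order 2. We give a short, self-contained proof of the same theorem, for the same estimator, without such an inequality. Given the dyadic cells that contain the observations, the change in the estimator from one resolution to the next is a sum of independent squared random walks, which can be controlled directly.

**Mathematics Subject Classification.** 62G05, 62G20.

**Keywords and phrases.** Adaptive estimation, quadratic functionals, model selection, Haar basis, efficient estimation.

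## 1. Introduction

We observe independent real random variables $X_1,\dots,X_n$ sharing a bounded density $f$, and we want to estimate $\theta=\int_{\mathbb R}f^2$ without knowing the smoothness $\alpha$ of $f$ or a bound on $\|f\|_\infty$.

When $\alpha$ is known, efficient estimation is possible for $\alpha>1/4$, and the optimal rate is $n^{-4\alpha/(1+4\alpha)}$ otherwise. See Bickel and Ritov [1], Birgé and Massart [2] and Laurent [14]. Efromovich and Low [5, 6] showed that adaptation to $\alpha<1/4$ costs a logarithmic factor. Laurent and Massart [16] introduced penalized estimators of quadratic functionals in Gaussian models, and Laurent [15] carried the method over to densities. Theorem 1 of [15] is the subject of this paper.

The proof in [15] relies on the inequality of Houdré and Reynaud-Bouret [10] for degenerate $U$-statistics. This is a version with constants of an inequality of Giné, Latała and Zinn [8], and its proof uses Talagrand's concentration inequality. Giné and Nickl [9] apply the same tool to a kernel estimator tuned by Lepski's method. Cleanthous, Georgiadis and Lepski [4] split the sample and develop new concentration inequalities for decoupled $U$-statistics. Skórski [17, 18] obtains tail bounds for the number of coincidences in a discrete sample. Those bounds concern the whole count, whereas efficiency requires its linear part to be subtracted.

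We work instead with the differences between estimators at consecutive resolutions. Halving the cells reveals one more binary digit of each observation, and these digits are conditionally independent. The resulting conditional exponential bound involves the same random quantity as Laurent's penalty. Four parts of the original argument are then no longer needed:

- the $U$-statistic inequality and the evaluation of its four parameters;
- Bernstein's inequality for the linear term;
- the preliminary analysis with a known bound on $\|f\|_\infty$;
- the comparison of the random penalty with a deterministic one.

What remains is a lemma on sums of signs, a moment induction, a union bound and the usual variance computation. All are proved below.

The individual devices are not new. Conditional binomial splitting of dyadic cells is familiar from Komlós, Major and Tusnády [13]. Statistics of the form (4) below appear in two-sample testing in Chan, Diakonikolas, Valiant and Valiant [3]. Fromont, Laurent and Reynaud-Bouret [7] view such statistics as Rademacher chaoses given the pooled sample. We linearize a square with a Gaussian variable as in Hsu, Kakade and Zhang [11], and our moment induction follows the method of Janson, Oleszkiewicz and Ruciński [12]. The contribution here is to apply these devices to the increments of the penalized criterion.

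Section 2 describes the estimator and its increments. The theorem is stated in Section 3 and the underlying oracle inequality in Section 4. Both are proved in Section 5, and the lemma on signs is proved in the Appendix.

## 2. Estimation *via* penalized pair counts

For $j\in\mathbb N=\{0,1,\dots\}$ and $k\in\mathbb Z$, let $I_{j,k}=[k2^{-j},(k+1)2^{-j})$ and $p_{j,k}=\int_{I_{j,k}}f$. Let $N_{j,k}$ be the number of observations in $I_{j,k}$. The Haar coefficients of $f$ are
$$\beta_{j,k}=2^{j/2}(p_{j+1,2k}-p_{j+1,2k+1}),$$
and we put $b_j=\sum_k\beta_{j,k}^2$. The sequence $\beta(f)=(\beta_{j,k})$ belongs to the Besov body $\mathcal B_{\alpha,2,\infty}(R)$ when $b_j\le R^22^{-2j\alpha}$ for all $j\in\mathbb N$.

The function $f_j$ equal to $2^jp_{j,k}$ on $I_{j,k}$ is the Haar projection of $f$ at level $j$. With $\theta_j=\int f_j^2$, Parseval's identity gives
$$r_J:=\|f-f_J\|_2^2=\theta-\theta_J=\sum_{j\ge J}b_j. \tag{1}$$

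The unbiased estimator of $\theta_j$ used in [15] counts the pairs of observations that share a cell:
$$\widehat\theta_j=w_j\sum_kN_{j,k}(N_{j,k}-1),\qquad w_j=\frac{2^j}{n(n-1)}. \tag{2}$$
In particular $0\le\widehat\theta_j\le2^j$ and $\mathbb E\widehat\theta_j=\theta_j\le\theta\le\|f\|_\infty$.

Let $\mathcal J=\{j\in\mathbb N:2^j\le n^2/\log^3n\}$. For a constant $\kappa>0$, Laurent's estimator is
$$\widehat\theta=\max_{j\in\mathcal J}\big[\widehat\theta_j-\mathrm{pen}(j)\big],\qquad \mathrm{pen}(j)=\frac\kappa n\sqrt{(\widehat\theta_j+1)\,2^j\log(2^j+1)}. \tag{3}$$

**Passing from one resolution to the next.** Let $S_{j,k}=N_{j+1,2k}-N_{j+1,2k+1}$. If $N=x+y$ and $S=x-y$, then
$$2x(x-1)+2y(y-1)-N(N-1)=S^2-N.$$
Since $w_{j+1}=2w_j$, it follows that
$$\Delta_j:=\widehat\theta_{j+1}-\widehat\theta_j=w_j\sum_k\big(S_{j,k}^2-N_{j,k}\big). \tag{4}$$

Let $\mathcal F_j$ be the $\sigma$-field generated by $\lfloor2^jX_1\rfloor,\dots,\lfloor2^jX_n\rfloor$. Give each observation the sign $+1$ or $-1$ according as it lies in the left or the right half of its cell. Conditionally on $\mathcal F_j$, these signs are independent, and those in $I_{j,k}$ have mean
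$$\delta_{j,k}=\frac{p_{j+1,2k}-p_{j+1,2k+1}}{p_{j,k}},$$
where $\delta_{j,k}=0$ if $p_{j,k}=0$. Thus, *given $\mathcal F_j$, the $S_{j,k}$ are independent, and $S_{j,k}$ is a sum of $N_{j,k}$ independent signs with mean $\delta_{j,k}$.* We also note that $b_j=2^j\sum_kp_{j,k}^2\delta_{j,k}^2$.

## 3. Main result

Let $\mathcal D(\alpha,R,M)$ be the set of densities $f$ with $\beta(f)\in\mathcal B_{\alpha,2,\infty}(R)$ and $\|f\|_\infty\le M$. Put
$$L_n=\frac2n\sum_{i=1}^n\big(f(X_i)-\theta\big),\qquad \rho_n=\big(R(M+1)^\alpha\big)^{\frac4{1+4\alpha}}\left(\frac{\sqrt{\log(nR^2)}}n\right)^{\frac{8\alpha}{1+4\alpha}}.$$

**Theorem 1** (Laurent [15]). *Define $\widehat\theta$ by (3) with $\kappa=4500$. For all $\alpha,R,M>0$ there is an integer $n_0(\alpha,R,M)$ such that, for $n\ge n_0(\alpha,R,M)$,*
$$\sup_{f\in\mathcal D(\alpha,R,M)}\mathbb E\big[(\widehat\theta-\theta-L_n)^2\big]\le C(\alpha)\rho_n, \tag{5}$$
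*where $C(\alpha)$ depends only on $\alpha$. For the same values of $n$,*
$$\sup_{f\in\mathcal D(\alpha,R,M)}\mathbb E\big[(\widehat\theta-\theta)^2\big]\le
\begin{cases}9M^2/n&\text{if }\alpha>1/4,\\ C(\alpha)\rho_n&\text{if }\alpha\le1/4.\end{cases} \tag{6}$$
*If $f$ is bounded and $\beta(f)\in\mathcal B_{\alpha,2,\infty}(R)$ for some $\alpha>1/4$ and $R>0$, then, as $n\to\infty$,*
$$\sqrt n(\widehat\theta-\theta)\ \text{ converges in law to }\ \mathcal N\big(0,\mathrm{Var}(2f(X_1))\big),\qquad n\,\mathbb E\big[(\widehat\theta-\theta)^2\big]\to\mathrm{Var}(2f(X_1)). \tag{7}$$

**Comments.**

1) The estimator, the range of resolutions and the dependence of the bounds on $R$ and $M$ are those of [15], where $\kappa$ is an unspecified absolute constant.

2) Any fixed $\kappa\ge4500$ works, with $C(\alpha)$ and $n_0$ then also depending on $\kappa$. The numerical constants are chosen for ease of checking and are not meant for practical use.

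3) The proof uses the Haar structure through (4). We make no claim about other bases.

## 4. An oracle inequality

Theorem 1 follows from a bound that requires no smoothness.

**Proposition 1.** *Define $\widehat\theta$ by (3) with $\kappa=4500$. There are an absolute constant $C$ and, for each $M>0$, an integer $J_0(M)$ with the following property. If $n\ge5$ and $\|f\|_\infty\le M$, then for every $J\in\mathcal J$ with $J\ge J_0(M)$,*
$$\mathbb E\big[(\widehat\theta-\theta-L_n)^2\big]\le C\left[\|f-f_J\|_2^4+\frac{(M+1)2^J\log(2^J+1)}{n^2}\right].$$

**Comment.** This plays the role of Proposition 2 of [15]. The restriction $J\ge J_0(M)$ takes the place of the remainder $C(M)/n^2$ found there. It is harmless for Theorem 1, where $J$ tends to infinity with $n$.

## 5. Proofs

We write $\|Y\|=(\mathbb EY^2)^{1/2}$, $y_+=\max(y,0)$ and $y_-=\max(-y,0)$. The letter $C$ stands for absolute constants. Throughout, $n\ge5$ and $\|f\|_\infty\le M$. Set
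$$q_j=j+2,\qquad\sigma_j=\sqrt{q_jw_j},\qquad s_j=\sigma_j\sqrt{1+\widehat\theta_j},$$
so that $\|s_j\|\le\sigma_j\sqrt{M+1}$. From $n^2/2\le n(n-1)\le n^2$ and $q_j/4\le\log(2^j+1)\le q_j$ we get
$$\frac1n\le\frac{\sqrt{q_j2^j}}n\le\sigma_j\le\frac{\sqrt{2q_j2^j}}n,\qquad\frac\kappa3s_j\le\mathrm{pen}(j)\le\kappa s_j. \tag{8}$$
Since $\log^3n\ge4$, every $j\in\mathcal J$ satisfies $2^{j+2}\le n^2$. Hence
$$2^j\le n^2,\qquad q_j\le3\log n,\qquad\sigma_j\le\frac3{\log n}\qquad(j\in\mathcal J). \tag{9}$$
Finally, choose $J_0(M)$ so that
$$16(M+1)\sqrt{q_j2^{-j}}\le e^{-144}\qquad\text{for all }j\ge J_0(M). \tag{10}$$
By (8), this implies $4q_jM/n\le\sigma_j$ for $j\ge J_0(M)$.

We first bound the increments (4) from below and from above.

**Proposition 2.** *For every $j\in\mathbb N$,*
$$\|(\Delta_j)_-\|\le\sqrt{2Mw_j}. \tag{11}$$
*For every $j\in\mathcal J$ with $j\ge J_0(M)$,*
$$\|(\Delta_j-600s_j)_+\|\le20\,b_j+150\cdot2^{-j}\sigma_j\sqrt{M+1}. \tag{12}$$

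### 5.1. Proof of Proposition 2

We need two facts about sums of signs, proved in the Appendix.

**Lemma 1.** *Let $S$ be a sum of $N\ge0$ independent $\{-1,1\}$-valued variables with mean $\delta$, and let $S^0$ be such a sum with $\delta=0$.*

*(i) $|S|$ is stochastically larger than $|S^0|$.*

*(ii) If $t\ge0$ and $4tN\le1$, then $\mathbb E\,e^{t(S^2-N)}\le\exp\big(4N(N-1)(t^2+t\delta^2)\big)$.*

Fix $j$ and drop it from the notation, except in $\widehat\theta_j$ and $\mathcal F_j$.

**Control of $\Delta_-$.** Condition on $\mathcal F_j$. By Lemma 1(i) and the independence of the $S_k$, the variable $\Delta$ is stochastically larger than
$$w\sum_k\big((S_k^0)^2-N_k\big),$$
where the $S_k^0$ are independent sums of $N_k$ symmetric signs. The terms of this sum are centered, with variances $2N_k(N_k-1)$. As $y\mapsto y_-^2$ is nonincreasing,
$$\mathbb E[\Delta_-^2\mid\mathcal F_j]\le2w^2\sum_kN_k(N_k-1)=2w\widehat\theta_j.$$
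Taking expectations proves (11).

Now assume $j\in\mathcal J$ and $j\ge J_0(M)$. Define
$$A=\Big\{4\sigma\max_kN_k\le1\Big\},\qquad B=w\sum_k\delta_k^2N_k(N_k-1),\qquad Z=\Delta-4B-6s,$$
and let $m=b+37\sigma$. Both $A$ and $B$ are $\mathcal F_j$-measurable. Since $\sigma\le s$,
$$\Delta-600s=Z+4(B-4m)+16m-594s\le Z+4(B-4m)+16b.$$
Also $\Delta\le w\sum_kN_k(N_k-1)\le2^j$. Therefore
$$(\Delta-600s)_+\le Z_+\mathbf 1_A+4(B-4m)_++2^j\mathbf 1_{A^c}+16b. \tag{13}$$

**Control of $Z_+\mathbf 1_A$.** Let $t=\sigma/\sqrt{1+\widehat\theta_j}$. This variable is $\mathcal F_j$-measurable and satisfies
$$t\le\sigma,\qquad t\widehat\theta_j\le s,\qquad t/w=q/s.$$
On $A$ we have $4tN_k\le1$ for all $k$, so Lemma 1(ii) applies in every cell and gives
$$\mathbb E\big[e^{t\Delta/w}\mid\mathcal F_j\big]\le\exp\Big(\frac{4t}w\big(t\widehat\theta_j+B\big)\Big)\le\exp\Big(\frac qs(4s+4B)\Big).$$
Thus $\mathbb E[e^{qZ/s}\mid\mathcal F_j]\le e^{-2q}$ on $A$. The inequality $y_+^2\le e^y$ yields $Z_+^2\le s^2e^{qZ/s}$, whence
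$$\|Z_+\mathbf 1_A\|\le e^{-q}\|s\|\le2^{-j}\sigma\sqrt{M+1}. \tag{14}$$

**Control of $(B-4m)_+$.** Write $B=w\sum_{i\ne i'}h(X_i,X_{i'})$, where $h(x,y)=\delta_k^2$ if $x$ and $y$ lie in the same cell $I_k$, and $h(x,y)=0$ if they lie in different cells. Then
$$0\le h\le1,\qquad\sup_x\mathbb Eh(x,X_1)\le M2^{-j},\qquad\mathbb EB=b.$$

Let $V\subset\{1,\dots,n\}$ have at most $2q$ elements. Sort the ordered pairs $(i,i')$ according to whether zero, one or two of their indices are in $V$. This gives
$$\mathbb E[B\mid X_i,\ i\in V]\le b+4q(n-1)\,wM2^{-j}+4q^2w=b+\frac{4qM}n+4q\sigma^2\le m,$$
because $4qM/n\le\sigma$ by (10) and $q\sigma\le9$ by (9).

For an integer $0\le\nu<q$, expanding $B^\nu$ gives a sum of nonnegative terms, each depending on at most $2q$ observations. Multiply each term by $B$ and condition on those observations. We obtain $\mathbb EB^{\nu+1}\le m\,\mathbb EB^\nu$, and so $\mathbb EB^q\le m^q$.

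Since $(B-4m)_+^2\le B^q/(4m)^{q-2}$ and $q-2=j$, we conclude that
$$\|(B-4m)_+\|\le2^{-j}m=2^{-j}(b+37\sigma). \tag{15}$$

**Control of $\mathbb P(A^c)$.** Let $\ell$ be the least integer greater than $1/(4\sigma)$. By (9), $\ell\ge(\log n)/12$. On $A^c$, some $\ell$ observations share a cell. Using $p_k\le(M+1)2^{-j}$ and $\sum_kp_k=1$, we get
$$\mathbb P(A^c)\le\binom n\ell\sum_kp_k^\ell\le2^j\left(\frac{en(M+1)}{\ell\,2^j}\right)^\ell.$$
By (8) and (10), the ratio in parentheses is at most $4e\sqrt2\,(M+1)\sqrt{q2^{-j}}\le e^{-144}$. Hence $\mathbb P(A^c)\le n^2n^{-12}=n^{-10}$. As $2^j\le n^2$,
$$\|2^j\mathbf 1_{A^c}\|\le2^jn^{-5}\le2^{-j}n^{-1}\le2^{-j}\sigma. \tag{16}$$

Inserting (14), (15) and (16) in (13) proves (12). ∎

### 5.2. Proof of Proposition 1

Fix $J\in\mathcal J$ with $J\ge J_0(M)$.

**Control of $\widehat\theta-\widehat\theta_J$.** Let $\Gamma_j=(\widehat\theta_j-\mathrm{pen}(j))_+$. Then $\Gamma_j=g_j(\widehat\theta_j)$, where
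$$g_j(x)=\sqrt{1+x}\left(\frac x{\sqrt{1+x}}-a_j\right)_+,\qquad a_j=\frac\kappa n\sqrt{2^j\log(2^j+1)}.$$
The function $g_j$ is nondecreasing on $[0,\infty)$, and $a_{j+1}\ge\frac75a_j$. We claim that
$$\Gamma_{j+1}\le\Gamma_j+(\Delta_j-600s_j)_+. \tag{17}$$

If $\Delta_j\le0$, then $\Gamma_{j+1}\le g_j(\widehat\theta_{j+1})\le\Gamma_j$. If $\Delta_j>0$, then by (8) and $\kappa=4500$,
$$\mathrm{pen}(j+1)\ge\tfrac75\,\mathrm{pen}(j)\ge\mathrm{pen}(j)+600s_j.$$
In this case $\widehat\theta_{j+1}-\mathrm{pen}(j+1)\le\Gamma_j+\Delta_j-600s_j$, and (17) follows on taking positive parts.

For the levels above $J$ in (3), we sum (17) and use $\Gamma_J\le\widehat\theta_J$. For a level $l<J$, we use $\widehat\theta_l\le\widehat\theta_J+\sum_{j<J}(\Delta_j)_-$. Together with $\widehat\theta\ge\widehat\theta_J-\mathrm{pen}(J)$, this gives the pathwise bound
$$|\widehat\theta-\widehat\theta_J|\le\mathrm{pen}(J)+\sum_{j<J}(\Delta_j)_-+\sum_{j\in\mathcal J,\ j\ge J}(\Delta_j-600s_j)_+.$$

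We take norms and apply (8), Proposition 2 and (1). Since
$$\sum_{j<J}\sqrt{w_j}\le C\sigma_J,\qquad\sum_{j\ge0}2^{-j}\sigma_j\le\frac Cn\le C\sigma_J,$$
we obtain
$$\|\widehat\theta-\widehat\theta_J\|\le20\,r_J+C\sigma_J\sqrt{M+1}. \tag{18}$$

**Control of $\widehat\theta_J-\theta-L_n$.** This is the standard variance computation. Let $K(x,y)=2^J$ if $x$ and $y$ share a cell of level $J$, and $K(x,y)=0$ otherwise. Then $\mathbb EK(x,X_1)=f_J(x)$ and $\mathbb Ef_J(X_1)=\theta_J$. With
$$H(x,y)=K(x,y)-f_J(x)-f_J(y)+\theta_J,$$
Hoeffding's decomposition reads
$$\widehat\theta_J-\theta-L_n=\frac1{n(n-1)}\sum_{i\ne i'}H(X_i,X_{i'})+\frac2n\sum_{i=1}^n\big[(f_J-f)(X_i)+r_J\big]-r_J.$$

The variables $H(X_i,X_{i'})$, $i<i'$, are centered and orthogonal, and
$$\mathbb EH^2(X_1,X_2)\le\mathbb EK^2(X_1,X_2)=2^J\theta_J.$$
So the first term has norm at most $\sqrt{2Mw_J}$. The second term is centered, with norm at most $2\sqrt{Mr_J/n}\le r_J+M/n$. Since $M/n\le\sigma_J$,
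$$\|\widehat\theta_J-\theta-L_n\|\le2r_J+C\sigma_J\sqrt{M+1}. \tag{19}$$

Add (18) and (19), square, and use $\sigma_J^2\le8\cdot2^J\log(2^J+1)/n^2$. This proves Proposition 1. ∎

### 5.3. Proof of Theorem 1

We choose the resolution as in [15]. Assume $n\ge\max(5,R^{-4})$, so that $\Lambda:=\log(nR^2)\ge\frac12\log n$. Let
$$D=\left(\frac{n^2R^4}{(M+1)\Lambda}\right)^{1/(1+4\alpha)},\qquad\text{so that}\qquad R^4D^{-4\alpha}=\frac{(M+1)D\Lambda}{n^2}=\rho_n.$$
Let $J$ be the integer with $D\le2^J<2D$. As $n\to\infty$, we have $D\to\infty$ and $D=O(n^{2/(1+4\alpha)})$. Hence $J\ge J_0(M)$ and $J\in\mathcal J$ once $n$ exceeds a threshold depending only on $\alpha$, $R$ and $M$.

For $f\in\mathcal D(\alpha,R,M)$, (1) and (9) give
$$r_J\le\frac{R^2D^{-2\alpha}}{1-4^{-\alpha}},\qquad\log(2^J+1)\le q_J\le6\Lambda.$$
Proposition 1 now yields (5).

Next, $\|L_n\|^2=\mathrm{Var}(2f(X_1))/n\le4M^2/n$, so
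$$\|\widehat\theta-\theta\|\le\sqrt{C(\alpha)\rho_n}+\frac{2M}{\sqrt n}.$$
We have $n\rho_n\to0$ if $\alpha>1/4$, and $n\rho_n\to\infty$ if $\alpha\le1/4$. This gives (6) after enlarging $n_0(\alpha,R,M)$ and $C(\alpha)$.

Finally, let $\alpha>1/4$ and take $M=\|f\|_\infty$. By (5), $\sqrt n\,\|\widehat\theta-\theta-L_n\|\to0$. The first part of (7) follows from the central limit theorem for $\sqrt nL_n$. The second follows from $n\|L_n\|^2=\mathrm{Var}(2f(X_1))$. ∎

## 6. Appendix

### 6.1. Proof of Lemma 1

**Proof of (i).** If $|\delta|=1$, then $|S|=N\ge|S^0|$. Otherwise, let $\gamma=\frac12\log\frac{1+\delta}{1-\delta}$. The binomial formula gives
$$\mathbb P(S=x)=(1-\delta^2)^{N/2}e^{\gamma x}\,\mathbb P(S^0=x).$$
By the symmetry of $S^0$, for $x\ge0$,
$$\mathbb P(|S|=x)=(1-\delta^2)^{N/2}\cosh(\gamma x)\,\mathbb P(|S^0|=x).$$
The factor $\cosh(\gamma x)$ is nondecreasing in $x\ge0$. So the differences $\mathbb P(|S|=x)-\mathbb P(|S^0|=x)$ change sign at most once, from negative to positive. They sum to zero, so all their tail sums are nonnegative.

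**Proof of (ii).** If $N\le1$, then $S^2=N$ and the bound is trivial. Let $N\ge2$.

The logarithm of the Laplace transform of a single sign vanishes at $0$ and has derivative $\delta$ there. Its second derivative is the variance of a $\{-1,1\}$-valued variable, hence at most $1$. Therefore
$$\mathbb Ee^{uS}\le e^{N\delta u+Nu^2/2}\qquad\text{for all }u\in\mathbb R.$$

Let $G$ be a standard Gaussian variable independent of $S$, and let $y=2tN\le1/2$. Then
$$\mathbb Ee^{tS^2}=\mathbb Ee^{\sqrt{2t}\,GS}\le\mathbb Ee^{\sqrt{2t}\,N\delta G+tNG^2}=\frac1{\sqrt{1-y}}\exp\left(\frac{tN^2\delta^2}{1-y}\right).$$
For $0\le y\le1/2$, we have $-\frac12\log(1-y)-\frac y2\le\frac{y^2}2$ and $\frac1{1-y}\le2$. It follows that
$$\log\mathbb Ee^{t(S^2-N)}\le2N^2(t^2+t\delta^2)\le4N(N-1)(t^2+t\delta^2).\qquad∎$$
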